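\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm2e}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\Law{\mathcal{L}}
\def\var{\operatorname{var}}
\def\pr{\operatorname{pr}}
\def\tO{\widetilde O}

\begin{document}
\title{\Large Pilot-free Monte Carlo inference for transformed regression\\ with an unknown error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transformed regression models express an increasing function of the response as a regression function plus an independent error. The sampler of Kowal and Wu recovers the transformation by matching marginal distributions, but its consistency theory requires a known error law and a consistent pilot for the regression. We show that the matching step supplies both when it is applied repeatedly to its own least squares fit and residuals. One pass is nonexpansive in $L^2$ for every data distribution. If the model holds with a continuous response and finite variance, the population passes converge, from every nonconstant increasing square-integrable start, to a transformation under which the model holds exactly. This is the true transformation, up to location and scale, whenever that is identified. No smoothness is needed, and the regression space may be infinite-dimensional. For identified linear models of fixed dimension with fourth moments, a slowly growing number of passes on a Bayesian bootstrap draw gives a posterior that is consistent up to scale. If the covariates are bounded and satisfy an overlap condition, and the error density is regular with exponential or lighter tails, then $\lceil\log^3 n\rceil$ passes give root-$n$ estimates and asymptotically exact credible intervals for the coefficients. For smooth designs the same holds for the transformation at finitely many points. In this setting each draw takes nearly linear time and involves no bandwidth or nonconvex search.
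\end{abstract}

\section{Introduction}
A regression model that fits poorly on the recorded scale of the response may fit well on another, and it is natural to let the data choose the scale. Suppose that $\mathcal D_n=\{(x_i,y_i)\}_{i=1}^n$ is an independent sample from a law $P$ on $\R^p\times\mathcal Y$ under which
\begin{align}
g_0(Y)&=Z,\label{trans}\\
Z&=f_0(X)+\epsilon,\qquad \epsilon\sim P_\epsilon\text{ independently of }X.\label{mod}
\end{align}
Here $Y$ has a continuous distribution, $g_0:\mathcal Y\to\R$ is strictly increasing, and $\epsilon$ has mean zero and finite variance. The function $f_0$ belongs to a closed linear subspace $\F$ of $L^2(P_X)$ that contains the constants. In the \emph{linear model}, $\F$ consists of the affine functions and $\theta_0$ is the slope of $f_0$.

Kowal and Wu (2023) base a Monte Carlo sampler on the identity
\begin{equation}\label{match}
g_0=F_Z^{-1}\circ F_Y .
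\end{equation}
They specify $P_\epsilon$, use Bayesian bootstraps (Rubin, 1981) for the laws of $X$ and $Y$, and compute $F_Z$ from a pilot for $f_0$. Their consistency theorem assumes that the pilot is consistent, and they point to rank estimators for that purpose. Their default pilot is simpler: regress the normal scores on $X$, update the transformation by \eqref{match}, and regress once more. Two population calculations show what such passes achieve. In both, $P_\epsilon=N(0,1)$ is known.

\begin{example}\label{ex1}
Let $X\sim N(0,\Sigma)$ and $f_0(x)=\theta_0^\T x$. With pilot $\theta$, the update \eqref{match} returns $\{(1+\theta^\T\Sigma\theta)/(1+\theta_0^\T\Sigma\theta_0)\}^{1/2}g_0$. Thus for Gaussian covariates, as in the simulations of Kowal and Wu, one pass from any point pilot is correct up to scale.
\end{example}

\begin{example}\label{ex2}
Let $X$ be uniform on $(-1,1)$ and $f_0(x)=\theta_0x$ with $\theta_0>0$. Let $F_\theta$ be the distribution function of $\theta X+\epsilon$. One pass sends the slope $\theta$ to $m(\theta)=3\int_0^1 \E\{X\mid F_Y(Y)=t\}F_\theta^{-1}(t)\,dt$, and the conditional mean is strictly increasing in $t$. For $0\le\theta<\theta_0$, $F_\theta$ strictly precedes $F_{\theta_0}$ in the convex order, so integration by parts gives $0<m(\theta)<m(\theta_0)=\theta_0$. The normal scores correspond to $\theta=0$, so no finite number of passes from them reaches $\theta_0$. The kurtosis of $F_\theta$ is strictly monotone in $\theta\ge0$. Hence none of the resulting transformations is affine in $g_0$, and a location-scale adjustment cannot correct them.
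\end{example}

What happens if the update is repeated indefinitely? And since every regression also produces residuals, can their distribution replace $P_\epsilon$, so that neither input is needed? A wrong transformation gives residuals with the wrong law, so one might expect such a procedure to confirm its own errors. We show that it converges to the truth from every start whenever the truth is identified.

The closest earlier procedures specify the error law. Cuzick (1988) regresses rank-based scores on the covariates and studies the existence, uniqueness, and limit distribution of the resulting estimator. Friedman (2020) iterates \eqref{match} with boosted trees and symmetric or asymmetric logistic errors, and reports convergence in examples. Alternating conditional expectations (Breiman and Friedman, 1985) and its variance-stabilizing relative (Tibshirani, 1988) need no error law but use smoothers. The former targets maximal correlation, which in general does not recover $g_0$ (Buja, 1990).

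When both $g_0$ and $P_\epsilon$ are unknown, root-$n$ estimation is classical. It has been achieved by kernel smoothing (Horowitz, 1996) and by global maximization of discontinuous rank criteria (Han, 1987; Sherman, 1993; Chen, 2002). Balabdaoui et al.\ (2019) and Yu et al.\ (2021) avoid smoothing through zero-crossings of discontinuous scores; the latter leave the validity of their bootstrap intervals open. Iterative methods with convergence guarantees exist for monotone single-index models. These give prediction bounds at slower rates (Kalai and Sastry, 2009; Kakade et al., 2011) or use kernels or sieves (Khan et al., 2021), and they do not estimate $g_0$. We know of no earlier method for unknown $P_\epsilon$ that combines a proof of global convergence, the absence of smoothing parameters, and valid root-$n$ intervals for both $\theta_0$ and $g_0$.

Our analysis starts from the subadditivity of the squared Wasserstein distance under convolution (Mallows, 1972; Tanaka, 1973). Tanaka, and Johnson and Samworth (2005), used its cases of equality and near equality to prove central limit theorems. Here the same mechanism drives the iterates toward an unknown and generally non-Gaussian law.

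Section~\ref{sec-methods} defines the update and the sampler. Section~\ref{sec-theory} establishes global convergence in the population and then, for linear models under additional conditions, consistency, rates, and calibration. Section~\ref{sec-disc} discusses limitations. The results are theoretical, and we report no simulations. All proofs are in the supplementary material at the end.

\section{Methods}\label{sec-methods}
\subsection{General case}
Let $Q$ be any law of $(X,Y)$, such as $P$ or a weighted empirical law. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(Q)$, and $\Pi$ for the orthogonal projection onto the closure of $\F$. Let $\Law$ denote a law under $Q$, and $W_q$ the Wasserstein distance of order $q$. We add the subscript $Q$ or $P$ when both are in use.

For a law $\mu$ on $\R$, let $R\mu$ assign the quantiles of $\mu$ to the responses by rank. That is, $R\mu(y)=F_\mu^{-1}\{F_Y(y)\}$, except that at an atom $y$ we average $F_\mu^{-1}$ over $(F_Y(y-),F_Y(y)]$. For a square-integrable transformation $w=w(Y)$, one \emph{pass} is
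\begin{equation}\label{pass}
Tw=R\mu_w,\qquad \mu_w=\Law(\Pi w)*\Law(w-\Pi w).
\end{equation}
This is \eqref{match} with $F_Z$ computed as if the current fitted values and residuals were independent. Call a nondecreasing $h\in L^2(Q)$ \emph{exact} if $h(Y)-\Pi h$ is in fact independent of $X$.

\begin{theorem}\label{thm1}
Let $Q$ be arbitrary, let $w,w'$ be square-integrable functions of $Y$, and put $d=w-w'$. Then
\begin{equation}\label{nonexp}
\|Tw-Tw'\|\le\|d\|,\qquad \|Tw-Tw'\|_\infty\le\|d\|_\infty+2\|\Pi d\|_\infty .
\end{equation}
A pass preserves the mean, and $\|Tw\|\le\|w\|$. If $Y$ has no atoms, then $\|Tw\|=\|w\|$, and every exact $h$ satisfies $Th=h$ and $\langle Tw,h\rangle\ge\langle w,h\rangle$.
\end{theorem}

Under \eqref{trans}--\eqref{mod}, a population pass therefore never decreases the correlation between $w(Y)$ and the unknown $g_0(Y)$. The same argument settles the case of a specified error law, for which a pass is $T_\epsilon w=R\{\Law(\Pi w)*P_\epsilon\}$.

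\begin{corollary}\label{cor1}
Let $\rho$ be the supremum of $\|\Pi w\|/\|w\|$ over nonzero centered functions of $Y$. On centered functions, $\|T_\epsilon w-T_\epsilon w'\|\le\rho\|w-w'\|$. If $\rho<1$, the passes converge geometrically to a unique centered fixed point. If $Q$ satisfies \eqref{trans}--\eqref{mod} with this $P_\epsilon$, the fixed point is $g_0-\E Z$.
\end{corollary}

For finite-dimensional $\F$, $\rho<1$ unless some nonconstant member of $\F$ is a function of $Y$. In particular, the bias in Example~\ref{ex2} decays geometrically. From now on $P_\epsilon$ is unknown, and we normalize the model by $\E Z=0$ and $\var Z=1$.

\subsection{Monte Carlo sampling for linear regression}
Algorithm~\ref{alg} applies $K$ passes to one Bayesian bootstrap draw of the joint law. Whereas Kowal and Wu weight $X$ and $Y$ independently, here a single weight vector enters the regression and all the marginal laws. Repeated runs give independent draws. They represent the Bayesian bootstrap posterior of a functional of the joint law, and do not use the likelihood of \eqref{trans}--\eqref{mod}. With $\alpha_i=1/n$, the algorithm gives point estimates $(\hat g,\hat\theta,\hat P_\epsilon)$.

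\begin{algorithm}[h]
\begin{enumerate}
\item Sample $(\alpha_1,\ldots,\alpha_n)\sim\mbox{Dirichlet}(1,\ldots,1)$ and set $Q=\sum_i\alpha_i\delta_{(x_i,y_i)}$.
\item Let $w_0$ be the normal scores $\Phi^{-1}\{\mbox{rank}(y_i)/(n+1)\}$, standardized under $Q$.
\item For $k=0,\ldots,K-1$, compute $w_{k+1}=T_Qw_k$:
\begin{enumerate}
\item Regress $w_k$ on $(1,x)$ with weights $\alpha$, giving fits $f_i$ and residuals $r_i$.
\item Form the law with mass $\alpha_i\alpha_j$ at $f_i+r_j$.
\item Cut this law from left to right into pieces of mass $\alpha_i$, ordered as the $y_i$ are. Let $w_{k+1}(y_i)$ be the mean of piece $i$.
\end{enumerate}
\item Return $g^*=w_K$, and the slope $\theta^*$ and residual law $P^*_\epsilon$ of its weighted regression.
\end{enumerate}
\caption{Monte Carlo sampler for $(g^*,\theta^*,P_\epsilon^*)$.\label{alg}}
\end{algorithm}

We extend $g^*$ to $\mathcal Y$ by its value at the largest $y_i\le y$, or at the smallest $y_i$ if there is none.

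The convolution has $n^2$ atoms, but it need not be formed exactly. Rounding the $f_i$ and $r_i$ to multiples of $1/n$ changes a pass by at most $1/n$. In the setting of Theorem~\ref{thm4} below, \eqref{nonexp} shows that the total effect is $O_P(K^2/n)$ in the supremum norm, which is negligible in Theorems~\ref{thm4} and~\ref{thm5}. The grid has $O_P(nK)$ points. With the fast Fourier transform, a draw then takes $n\,\mathrm{polylog}(n)$ arithmetic operations for fixed $p$.

\section{Theory}\label{sec-theory}
We begin with the population iteration, for which the model itself is the only assumption.

\begin{theorem}\label{thm2}
Suppose that \eqref{trans}--\eqref{mod} hold. Let $h_0$ be any nondecreasing function of $Y$ with mean zero and variance one, and let $h_{k+1}=T_Ph_k$. Then $h_k$ converges, almost surely and in $L^q(P)$ for every $1\le q<2$, to a nonconstant exact transformation $h_\infty$. Moreover, $\Pi h_k\to\Pi h_\infty$ in probability.
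\end{theorem}

Thus, if some strictly increasing square-integrable transformation makes the regression model true, the passes find a transformation that does. The space $\F$ may consist of the affine functions, a closed space of additive functions, or all of $L^2(P_X)$. Say that the model is \emph{identified} if every exact transformation is affine in $g_0$.

\begin{corollary}\label{cor2}
If the model is identified, then $h_\infty=c_\infty g_0$, where $0<\langle h_0,g_0\rangle\le c_\infty\le1$. This holds in particular if $\epsilon$ has a positive density on $\R$ and $f_0(X)$ is not concentrated on a lattice $a+d\mathbb Z$.
\end{corollary}

The factor $c_\infty$ is immaterial, since the scale of $g_0$ is a convention.

We now turn to Algorithm~\ref{alg} in the linear model with $p$ fixed. Probabilities refer to the joint law of the data and the weights, and Theorems~\ref{thm3} and~\ref{thm4} hold for both Dirichlet and equal weights. For Dirichlet weights, convergence in this sense implies weak posterior consistency.

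\begin{theorem}\label{thm3}
Suppose that the linear model holds and is identified. Under the assumptions
\begin{itemize}
\item[(3.1)] $\E|X|^4+\E\epsilon^4<\infty$ and $\Sigma=\operatorname{cov}(X)$ is nonsingular; and
\item[(3.2)] $K\to\infty$ and $K=o(n^{1/16})$,
\end{itemize}
we have, with $c_\infty>0$ the constant of Corollary~\ref{cor2} for $h_0=\Phi^{-1}\circ F_Y$,
\[
\sum_i\alpha_i|g^*(y_i)-c_\infty g_0(y_i)|+|\theta^*-c_\infty\theta_0|+W_1\{P_\epsilon^*,\Law_P(c_\infty\epsilon)\}\to0\quad\text{in probability}.
\]
\end{theorem}

Under regularity conditions on the covariates and the errors, the start is forgotten quickly. No further condition on $g_0$ is needed, because a pass uses the responses only through their ranks.

\begin{theorem}\label{thm4}
Suppose that the linear model holds, and assume the following.
\begin{itemize}
\item[(4.1)] $X$ is bounded and $P_X$ dominates a positive multiple of the law of $\xi+\tau x_*$. Here $x_*$ is a fixed vector with $\theta_0^\T x_*=1$; $\xi$ is a random vector with $\theta_0^\T\xi$ constant and covariance of rank $p-1$; and $\tau$ is independent of $\xi$ and uniform on an interval.
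\item[(4.2)] $\epsilon$ has density $\exp(-v)$, where $v$ is locally Lipschitz on $\R$, $|v'(s)-v'(t)|\le C(1+|s-t|)$, and $\liminf_{|s|\to\infty}\operatorname{sign}(s)v'(s)>0$.
\item[(4.3)] For a fixed $B>3$, $\log^3n\le K\le\log^Bn$. The start $w_0$, which may depend on the data, is nondecreasing, standardized under $Q$, and bounded by $B\log n$ with probability tending to one.
\end{itemize}
Then there is $c>0$ such that, uniformly in $0\le k\le K$,
\[
\|w_k-g_0\|_Q\le\sqrt2\exp(-ck/\log n)+O_P\{K(\log n/n)^{1/2}\}.
\]
Also, $W_2(P_\epsilon^*,P_\epsilon)=O_P\{K(\log n/n)^{1/2}\}$.
\end{theorem}

For bounded $X$, the overlap condition (4.1) holds if $X$ has a density that is bounded below on some ball. It also allows all but one covariate to be discrete. It then suffices that, given each of $p$ affinely independent values of the discrete covariates, $\theta_0^\T X$ has a density bounded below on a common interval. Condition (4.2) covers Gaussian, asymmetric Laplace, and logistic errors, and finite Gaussian mixtures. The normal scores satisfy (4.3).

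Finally, the posterior has the correct frequentist spread. Fix $m\ge0$ distinct points $t_1,\ldots,t_m\in\mathcal Y$, and write $\Gamma=(\theta,g(t_1),\ldots,g(t_m))$.

\begin{theorem}\label{thm5}
Suppose that the conditions of Theorem~\ref{thm4} hold. If $m\ge1$, assume also that
\begin{itemize}
\item[(5.1)] $G(\vartheta,s)=\pr(\vartheta^\T X\le s)$ has a bounded Lipschitz gradient for $\vartheta$ near $\theta_0$ and $s\in\R$.
\end{itemize}
Then there is a positive definite matrix $\Omega$, which depends on neither $K$ nor the start, such that $n^{1/2}(\hat\Gamma-\Gamma_0)\to N(0,\Omega)$ in distribution. The law of $n^{1/2}(\Gamma^*-\hat\Gamma)$ given $\mathcal D_n$ converges weakly to $N(0,\Omega)$ in probability. Hence equal-tailed credible intervals for any nonzero linear function of $\Gamma$ have asymptotically nominal coverage.
\end{theorem}

For bounded $X$, condition (5.1) holds if a covariate with nonzero coefficient has a uniformly Lipschitz conditional density on $\R$ given the others. The proof gives the influence function of $\hat\theta$ explicitly. If $X$ is elliptical and $\omega^\T\theta_0=0$, that of $\omega^\T\hat\theta$ reduces to $\epsilon\,\omega^\T\Sigma^{-1}X$. For such designs, a null coefficient is estimated as precisely as by least squares on the unobserved $g_0(y_i)$.

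\section{Discussion}\label{sec-disc}
Marginal matching is sufficient to solve the transformation model. In the population, a pass moves no further from any exact transformation, and progress can stop only when the residuals are independent of the covariates. Under the stated conditions, the pilot and the specified error law can both be replaced by a moderate number of least squares fits, while the posterior draws remain independent.

Several restrictions should be noted. The sampling theory covers linear models of fixed dimension, and infinite-dimensional $\F$ is treated only in the population. We make no claim about $K\to\infty$ for a fixed sample, since sampling error can accumulate over the passes. Theorem~\ref{thm5} asserts calibration but not semiparametric efficiency, and it does not give simultaneous bands for $g_0$. When the model fails, Theorem~\ref{thm1} and the contraction in Corollary~\ref{cor1} remain valid, but we have not determined the limiting behavior of \eqref{pass}.

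\appendix
\section*{Supplementary material}
Throughout, $A=f_0(X)$, and $c,C$ denote positive constants that may change from line to line.

\section{Proofs of Theorem~\ref{thm1} and Corollary~\ref{cor1}}
Given $Y$, let $U$ be uniform on $(F_Y(Y-),F_Y(Y)]$, or equal to $F_Y(Y)$ away from the atoms. Then $U$ is uniform on $(0,1)$ and $R\mu=\E\{F_\mu^{-1}(U)\mid Y\}$. The quantile coupling is optimal, so
\begin{equation}\label{R}
\|R\mu-R\nu\|\le W_2(\mu,\nu),\qquad\|R\mu-R\nu\|_\infty\le W_\infty(\mu,\nu),\qquad R\Law(h)=h,
\end{equation}
the last for nondecreasing $h$. With $(X',Y')$ an independent copy of $(X,Y)$, the variable
\[
V_w=(\Pi w)(X)+(w-\Pi w)(X',Y')
\]
has law $\mu_w$ and is linear in $w$. Its two terms are independent and the second is centered. Hence $\E V_w=\E w$ and $\E V_w^2=\|\Pi w\|^2+\|w-\Pi w\|^2=\|w\|^2$. Applying \eqref{R} to the coupling $(V_w,V_{w'})$, whose difference is $V_d$, gives \eqref{nonexp}. Also,
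\begin{equation}\label{loss}
\|w\|^2-\|Tw\|^2=\E\var\{F_{\mu_w}^{-1}(U)\mid Y\},
\end{equation}
which vanishes when $Y$ has no atoms. If $h$ is exact, then $\mu_h=\Law(h)$, so $Th=h$. Expanding $\|Tw-h\|^2\le\|w-h\|^2$ completes the proof of the theorem.

For the corollary, convolution with a common law does not increase $W_2$. Thus $\|T_\epsilon w-T_\epsilon w'\|\le\|\Pi d\|\le\rho\|d\|$, and Banach's theorem applies. Under the model, $g_0-\E Z$ is a fixed point by \eqref{R}.\qed

\section{Proofs of Theorem~\ref{thm2} and Corollary~\ref{cor2}}
Let $c_k=\langle h_k,g_0\rangle$. We have $c_0>0$, because $h_0$ is nonconstant and nondecreasing and $g_0$ is strictly increasing. By Theorem~\ref{thm1}, $\|h_k\|=1$ and $c_k$ increases to some $c_\infty\le1$.

Every subsequence of $(h_k)$ has a weakly convergent further subsequence. As functions of $F_Y(Y)\in(0,1)$ the $h_k$ are monotone, so convergence of their integrals over intervals implies convergence at the continuity points of the limit. Weak convergence therefore implies almost sure convergence and, by uniform integrability, convergence in $L^q$ for $q<2$.

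\emph{Every weak cluster point is exact.} Suppose that $h_{k+1}\to H(Z)$ along a subsequence, with $H$ nondecreasing. Put $f_k=\Pi h_k$ and $r_k=h_k-f_k$, and define
\[
U_k=f_k(X)+r_k(X',Y'),\qquad V=A+\epsilon',
\]
where $\epsilon'$ is the error of the copy $(X',Y')$. Then $U_k$ has the law of $h_{k+1}$, $V$ has the law of $Z$, and
\[
\E U_kV=\langle f_k,A\rangle+\langle r_k,\epsilon\rangle=c_k .
\]
By tightness we may assume that $(f_k,A)$ and $(r_k,\epsilon)$ converge in law to pairs $(\bar f,\bar A)$ and $(\bar r,\bar\epsilon)$, which we take to be independent. They are square-integrable by Fatou's lemma. The products $U_kV$ are uniformly integrable, since $U_k$ is bounded in $L^2$ and $V$ is fixed. Therefore
\[
\E(\bar f+\bar r)(\bar A+\bar\epsilon)=\lim c_k=\lim c_{k+1}=\E\{H(Z)Z\}.
\]
The pair $(\bar f+\bar r,\bar A+\bar\epsilon)$ has the same marginal laws as the comonotone pair $(H(Z),Z)$, and the same covariance. By Hoeffding's covariance identity, only the comonotone coupling attains this covariance. Thus $\bar f+\bar r=H(\bar A+\bar\epsilon)$ almost surely.

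Taking the conditional variance given $(\bar A,\bar\epsilon)$ gives $\var(\bar f\mid\bar A)+\var(\bar r\mid\bar\epsilon)=0$. So $\bar f=\phi(\bar A)$ and $\bar r=\psi(\bar\epsilon)$ for measurable $\phi$ and $\psi$, with $\E\psi(\epsilon)=0$, and
\[
H(Z)=\phi(A)+\psi(\epsilon)\quad\text{almost surely}.
\]
Since $(f_k,A)\to(\phi(A),A)$ in law, approximating $\phi$ in probability by continuous functions shows that $f_k\to\phi(A)$ in probability. The convergence is then also weak in $L^2$, so $\phi(A)\in\F$. Hence $\Pi H(Z)=\phi(A)$, and $H(Z)$ is exact.

\emph{The cluster point is unique.} We use the argument of Opial (1967). For every exact $h$, the sequence $\langle h_k,h\rangle$ is nondecreasing and bounded, so it converges. If $h$ and $h'$ are cluster points, then $\langle h,h\rangle=\langle h',h\rangle=\langle h',h'\rangle$, and so $h=h'$. The limit is centered and nonconstant, because $\langle h_\infty,g_0\rangle=c_\infty>0$. The claim about $\Pi h_k$ was shown above along subsequences, and so holds for the whole sequence. This proves the theorem and the first part of the corollary.

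For the second part, let $H(Z)$ be exact, with projection $f$. For almost every $x$, the function $s\mapsto H\{f_0(x)+s\}-f(x)$ is nondecreasing and transports $P_\epsilon$ to one fixed law. These functions therefore agree almost everywhere on $\R$. It follows that $f_0(X)-f_0(X')$ is almost surely a period of the Stieltjes measure $dH$. The periods form a closed subgroup of $\R$, which must be $\R$ when $A$ is not concentrated on a lattice. Then $dH$ is translation invariant and $H$ is affine.\qed

\section{Proof of Theorem~\ref{thm3}}
We write $Q\chi$ for $\sum_i\alpha_i\chi(x_i,y_i)$. For either choice of weights and fixed $\chi$,
\begin{equation}\label{mom}
\E\,Q\chi=P\chi,\qquad \E(Q\chi-P\chi)^2\le2\var(\chi)/n .
\end{equation}
The inequality $(s-t)^2\le2\big|s|s|-t|t|\big|$, applied to the quantile coupling, gives $W_2^2(\mu,\nu)\le4\int|t|\,|F_\mu(t)-F_\nu(t)|\,dt$. Take $\mu=\Law_Q(\chi)$, $\nu=\Law_P(\chi)$, and $\pi=\min(F_\nu,1-F_\nu)$. Then $\E|F_\mu-F_\nu|\le\min\{2\pi,(2\pi/n)^{1/2}\}\le2\pi^{3/4}n^{-1/4}$. By Markov's inequality,
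\begin{equation}\label{crude}
\E W_2^2\{\Law_Q(\chi),\Law_P(\chi)\}\le C\|\chi\|_{L^4(P)}^2\,n^{-1/4}.
\end{equation}

Let $h_k,f_k,r_k$ be the population sequences started from $h_0=\Phi^{-1}\circ F_Y$. By (3.1), $\|f_k\|_{L^4}\le C$. Hence $\|h_{k+1}\|_{L^4}\le\|h_k\|_{L^4}+2C$, and all three functions have $L^4$ norm at most $C(1+k)$. By \eqref{R},
\[
\|T_Qh_k-h_{k+1}\|_Q\le2\|\Pi_Qr_k\|_Q+\sum_{\chi\in\{f_k,r_k,h_{k+1}\}}W_2\{\Law_Q(\chi),\Law_P(\chi)\}.
\]
With probability tending to one the weighted Gram matrix is uniformly nonsingular. On that event $\|\Pi_Qr_k\|_Q\le C|Q\{(1,X)r_k\}|$, and $(1,X)r_k$ is centered under $P$. By \eqref{mom} and \eqref{crude}, the right side of the display has expectation at most $C(1+k)n^{-1/8}$ on the event. Since $T_Q$ is nonexpansive,
\[
\|w_K-h_K\|_Q\le\|w_0-h_0\|_Q+O_P(K^2n^{-1/8})=o_P(1).
\]
Here $\|w_0-h_0\|_Q=o_P(1)$ for the following reason. Before standardization, its square has conditional mean, given the data, equal to the squared $W_2$ distance between the empirical laws of the normal scores and of the $h_0(y_i)$. Both laws converge to $N(0,1)$ in $W_2$.

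Finally, $\E\,Q\{(1+|X|)|h_K-h_\infty|\}\to0$ by H\"older's inequality and Theorem~\ref{thm2} with $q=4/3$. Thus $Q\{(1+|X|)|w_K-c_\infty g_0|\}=o_P(1)$, and the three conclusions follow from the law of large numbers.\qed

\section{Proof of Theorem~\ref{thm4}}
Center $X$, so that $A=\theta_0^\T X$. Condition (4.1) makes $\Sigma$ nonsingular and $\xi$ bounded. For $\vartheta$ near $\theta_0$, the conditional density of $\vartheta^\T(\xi+\tau x_*)$ given $\xi$ is bounded below on a fixed interval $J=[s_1,s_1+5\ell]$. Hence, for such $\vartheta$, any $u_\perp$ orthogonal to $x_*$, and any measurable $H\ge0$,
\begin{equation}\label{overlap}
\E H(u_\perp^\T X,\vartheta^\T X)\ge c\,\E\int_JH(u_\perp^\T\xi,s)\,ds .
\end{equation}

\subsection{A strict form of subadditivity}
\begin{lemma}\label{lem1}
Under (4.1)--(4.2) there are $\eta\in(0,\ell]$ and $\gamma\in(0,1)$ with the following property. Let $(\epsilon,b)$ be independent of $X$, with $\epsilon\sim P_\epsilon$ and $b$ centered and square-integrable. Put $V=A+\epsilon$ and $\Delta=u^\T X+b$, where $u\in\R^p$. If $t\ge0$, $t|u|\le\eta$, and $t|b|\le\eta$ almost surely, then
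\begin{equation}\label{gap}
\E\var(\Delta\mid V+t\Delta)\ge\gamma\min_\lambda\E(\Delta-\lambda V)^2 .
\end{equation}
Moreover, if $|u|\le\eta$ and $|b|\le\eta$, then
\begin{equation}\label{strict}
W_2^2\{\Law(V+\Delta),\Law(V)\}\le\E\Delta^2-\tfrac{\gamma}{2}\min_\lambda\E(\Delta-\lambda V)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\vartheta=\theta_0+tu$, $\epsilon_t=\epsilon+tb$, $M=V+t\Delta=\vartheta^\T X+\epsilon_t$, and $\mathcal V=\E\var(\Delta\mid M)$. Put $\lambda=u^\T x_*/\vartheta^\T x_*$. For small $\eta$, \eqref{overlap} applies and $|\lambda t|\le1/2$. Write
\[
\Delta-\lambda M=u_\perp^\T X+\beta,\qquad u_\perp=u-\lambda\vartheta,\qquad\beta=b-\lambda\epsilon_t .
\]
We bound the two terms in turn.

The vector $u_\perp$ is orthogonal to $x_*$. Conditioning on $(\vartheta^\T X,\epsilon,b)$ and using \eqref{overlap} gives
\[
\mathcal V\ge\E\var(u_\perp^\T X\mid\vartheta^\T X)\ge c\var(u_\perp^\T\xi)\ge c|u_\perp|^2 .
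\]
The last step holds because the null space of $\operatorname{cov}(\xi)$ is spanned by $\theta_0$, which is not orthogonal to $x_*$. It follows that $\E\{\beta-\chi(M)\}^2\le C\mathcal V$, where $\chi(M)=\E(\beta\mid M)$.

For $j\in\mathbb Z$, let $E_j=[j\ell,(j+1)\ell)$, $\pi_j=\pr(\epsilon\in E_j)$, and $J_j=s_1+2\ell+E_j$. Let $m_j$ be the average of $\chi$ over $J_j$. If $\epsilon\in E_j$, then $J+\epsilon_t$ contains $J_j\cup J_{j+1}$. By \eqref{overlap} and Jensen's inequality,
\[
C\mathcal V\ge\E\int_J\{\beta-\chi(s+\epsilon_t)\}^2ds\ge\ell\sum_j\E\{(\beta-m_j)^2+(\beta-m_{j+1})^2;\ \epsilon\in E_j\}.
\]
In particular, $\sum_j\pi_j(m_{j+1}-m_j)^2\le C\mathcal V$. By (4.2), there is $\kappa<1$ such that $\pi_i\le C\kappa^{2|i-j|}\pi_j$ whenever $j$ lies between $0$ and $i$. Telescoping gives
\[
\pi_i^{1/2}|m_i-m_0|\le C\sum_j\kappa^{|i-j|}\pi_j^{1/2}|m_{j+1}-m_j| .
\]
By Young's convolution inequality, $\sum_i\pi_i(m_i-m_0)^2\le C\mathcal V$. Since $\beta$ is centered, $\E\beta^2\le\E(\beta-m_0)^2\le C\mathcal V$.

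Thus $\Delta-\lambda M=(1-\lambda t)\Delta-\lambda V$ has second moment at most $C\mathcal V$. Dividing by $1-\lambda t\ge1/2$ proves \eqref{gap}.

For \eqref{strict}, take $t=1/2$; the use of the midpoint is suggested by the quantitative Fenchel--Young inequality of Carlier (2023). Let $\Delta_1,\Delta_2$ be conditionally independent copies of $\Delta$ given $M$. Then $M+\Delta_1/2$ has the law of $V+\Delta$, and $M-\Delta_2/2$ has the law of $V$. This coupling has cost $\E(\Delta_1+\Delta_2)^2/4=\E\Delta^2-\mathcal V/2$.
\end{proof}

\subsection{Local contraction in the sample}
For the rest of this section, norms, $\Pi$, and $T$ refer to $Q$. By (4.2) and the boundedness of $A$, both $\epsilon$ and $Z$ have exponential tails and positive continuous densities. For each of them, the distribution function $F$ satisfies
\begin{equation}\label{cheeger}
\min(F,1-F)\le CF' .
\end{equation}
With probability tending to one,
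\begin{equation}\label{event}
\max_i\alpha_i\le C\log n/n,\qquad\max_i|z_i|\le C\log n,\qquad\|\Pi d\|_\infty\le C\|d\|\ \text{ for all }d,
\end{equation}
where $z_i=g_0(y_i)$, and the slope of $\Pi d$ has norm at most $C\|d\|$. We work on this event.

We use two published facts. First, half-spaces form a Donsker class. For either choice of weights, the process $\mathbb G_n=n^{1/2}(Q-P)$ indexed by half-spaces is therefore bounded in probability and asymptotically equicontinuous in the $L^2(P)$ metric (Pr{\ae}stgaard and Wellner, 1993). Second, the inequality $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\nu)}$ of Peyre (2018) gives, on the line,
\begin{equation}\label{peyre}
W_2^2(\mu,\nu)\le4\int\frac{\{F_\mu(s)-F_\nu(s)\}^2}{q(s)}\,ds\qquad\text{whenever }\nu(ds)\ge q(s)\,ds .
\end{equation}
Apply \eqref{peyre} to the laws of $\epsilon$ and of $Z$. On $|s|\le C\log n$, use \eqref{mom} and \eqref{cheeger}. Outside this interval there are no observations, and the integral is $O(1/n)$ for large $C$. Hence
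\begin{equation}\label{W2}
W_2\{\Law_Q(\epsilon),P_\epsilon\}+W_2\{\Law_Q(Z),P_Z\}=O_P\{(\log n/n)^{1/2}\}.
\end{equation}
Let $\tilde z$ be $Z$ standardized under $Q$, so that $\|\tilde z-Z\|=O_P(n^{-1/2})$.

\begin{lemma}\label{lem2}
There are constants $\eta',\gamma'>0$ and variables $\delta_n=O_P\{(\log n/n)^{1/2}\}$ such that, with probability tending to one,
\[
\|T(\tilde z+d)-\tilde z\|\le(1-\gamma')\|d\|+\delta_n
\]
for all centered $d$ with $\|d\|_\infty\le\eta'$ and $|\langle d,\tilde z\rangle|\le0.8\|d\|$.
\end{lemma}

\begin{proof}
All bounds below are uniform in $d$. Write $\Pi d=u^\T(x-QX)$ and $b=d-\Pi d$. By \eqref{event}, $|u|\le\eta$ and $|b|\le\eta$ if $\eta'$ is small.

Hold the data and weights fixed, and regard $(\epsilon,b)$ as a random pair under $Q$. By \eqref{W2}, on an extension of this probability space there is $\tilde\epsilon\sim P_\epsilon$ with $\|\tilde\epsilon-\epsilon\|=O_P\{(\log n/n)^{1/2}\}$. Take an independent $\tilde X\sim P_X$, and put $V=\theta_0^\T\tilde X+\tilde\epsilon$ and $\Delta=u^\T\tilde X+b$. The weighted covariance of $X$ is $\Sigma+O_P(n^{-1/2})$, and $\|\Pi\epsilon\|=O_P(n^{-1/2})$. Therefore
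\[
\E\Delta^2=\{1+o_P(1)\}\|d\|^2,\qquad\E\Delta V=\langle d,\tilde z\rangle+o_P(1)\|d\|,\qquad\E V^2=1 .
\]
As $0.8^2<2/3$, we obtain $\min_\lambda\E(\Delta-\lambda V)^2\ge\E\Delta^2/3$. By \eqref{strict},
\begin{equation}\label{popstep}
W_2\{\Law(V+\Delta),P_Z\}\le(1-\gamma')\|d\| .
\end{equation}

Let $\vartheta=\theta_0+u$ and $\nu=\Law(\tilde\epsilon+b)$. The fitted values and residuals of $\tilde z+d$ are within $O_P\{(\log n/n)^{1/2}\}$ of $\vartheta^\T x$ and $\tilde\epsilon+b$ in $L^2$. So $\mu_{\tilde z+d}$ is within this $W_2$ distance of $\Law_Q(\vartheta^\T X)*\nu$.

It remains to compare that law with $\Law_P(\vartheta^\T X)*\nu=\Law(V+\Delta)$. Write $p_\epsilon=\exp(-v)$. Since $X$ and $b$ are bounded, the two distribution functions differ at $s$ by at most
\[
O_P(n^{-1/2})\,\nu([s-C,s+C])\le O_P(n^{-1/2})\max_{|t|\le C}p_\epsilon(s+t).
\]
By \eqref{overlap} and $|b|\le\ell$, the second law dominates the density $c\min_{|t|\le C}p_\epsilon(s+t)$. By \eqref{peyre} and (4.2), the squared $W_2$ distance is at most
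\[
O_P(n^{-1})\int\exp\{-v(s)+C|v'(s)|\}\,ds .
\]
This integral is finite. Indeed, moving a distance $a$ downhill from $s$ shows that $v(s)-\inf v\ge a|v'(s)|-C(a+a^2)$ for every $a>0$. Choosing $a$ large bounds the integrand by a multiple of $\exp\{-v(s)/2\}$, and $v$ grows at least linearly.

By \eqref{R}, $\|T(\tilde z+d)-\tilde z\|\le W_2\{\mu_{\tilde z+d},\Law_Q(\tilde z)\}$. The result now follows from \eqref{W2}, \eqref{popstep}, and the triangle inequality.
\end{proof}

\subsection{Global convergence}
Enlarge $\delta_n$ so that it exceeds both $n^{-1/2}$ and $\|\tilde z-Z\|$. Taking $d=0$ in Lemma~\ref{lem2} gives $\|T\tilde z-\tilde z\|\le\delta_n$.

By \eqref{nonexp} and \eqref{event}, $\|w_k\|_\infty\le CK$, and $\mu_{w_k}$ is supported in $[-CK,CK]$. The loss \eqref{loss} in one pass is at most $\max_i\alpha_i$ times the squared length of this interval. So, for $k\le K$,
\begin{equation}\label{norm}
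0\le1-\|w_k\|^2\le CK^3\log n/n\le\delta_n .
\end{equation}
Both $w_k$ and $\tilde z$ are centered and nondecreasing, so $\langle w_k,\tilde z\rangle\ge0$ and $\|w_k-\tilde z\|\le\sqrt2$. The identity $2\langle w_k-\tilde z,\tilde z\rangle=\|w_k\|^2-1-\|w_k-\tilde z\|^2$ then gives
\begin{equation}\label{angle}
|\langle w_k-\tilde z,\tilde z\rangle|\le\|w_k-\tilde z\|/\sqrt2+\delta_n .
\end{equation}

The error $T\tilde z-\tilde z$ need not be small in the supremum norm, so we remove it from the recursion. Define
\[
d_0=w_0-\tilde z,\qquad d_{k+1}=T(\tilde z+d_k)-T\tilde z,\qquad e_k=\|d_k\| .
\]
By Theorem~\ref{thm1}, each $d_k$ is centered, $e_k$ is nonincreasing, and $\|w_k-\tilde z-d_k\|\le k\delta_n$. Also $\|d_k\|_\infty\le M_k$, where $M_0=C\log n$ and $M_{k+1}=M_k+C_1e_k$ for a constant $C_1$. In particular, $M_k\le CK$.

Suppose that $e_k\ge C_2K\delta_n$ for a sufficiently large constant $C_2$. Then \eqref{angle} gives $|\langle d_k,\tilde z\rangle|\le0.8e_k$, so Lemma~\ref{lem2} applies to $td_k$ with $t=\eta'/M_k\le1$. Using nonexpansiveness for the rest of the segment,
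\begin{align*}
e_{k+1}&\le\|T(\tilde z+d_k)-T(\tilde z+td_k)\|+\|T(\tilde z+td_k)-\tilde z\|+\delta_n\\
&\le(1-\gamma't)e_k+2\delta_n\le(1-c_*/M_k)e_k,
\end{align*}
where $c_*=\gamma'\eta'/2$. The decrease in $e_k$ now limits the growth of $M_k$:
\[
\log(M_{k+1}/M_k)\le C_1e_k/M_k\le(C_1/c_*)(e_k-e_{k+1}).
\]
Summing shows that $M_k\le M_0\exp(\sqrt2C_1/c_*)\le C\log n$ until $e_k$ first falls below $C_2K\delta_n$. After that time $e_k$ stays below this level. Thus
\[
e_k\le\max\{\sqrt2\exp(-ck/\log n),\,C_2K\delta_n\},
\]
which proves the first claim. The residual of $w_K$ is within $\|w_K-Z\|+\|\Pi\epsilon\|$ of $\epsilon$, so the second follows from \eqref{W2}.\qed

\section{Proof of Theorem~\ref{thm5}}
Write $\tO(a_n)$ for $O_P(a_n\log^Cn)$. By Theorem~\ref{thm4}, $D_k=w_k-Z$ satisfies $\|D_k\|_Q=\tO(n^{-1/2})$ uniformly in $K/2\le k\le K$. Maxima of averages over $K$ fixed functions are controlled by \eqref{mom} and a union bound, at the cost of another power of $\log n$.

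For a centered $\phi\in L^2(P_Z)$, let $\Psi$ be its antiderivative with $\E\Psi(Z)=0$, and define
\[
L\phi=\E\{\Pi_P\phi+\E(\phi\mid\epsilon)\mid Z\},\qquad
\zeta_\phi=\epsilon\,\Pi_P\phi+\E(\Psi\mid X)+\E(\Psi\mid\epsilon)-\Psi,
\]
where $\phi$ and $\Psi$ are evaluated at $Z$. Condition \eqref{cheeger} implies the Poincar\'e inequality $\|\Psi\|_P\le C\|\phi\|_P$ (Bobkov and Houdr\'e, 1997). So $\zeta_\phi$ is centered and linear in $\phi$, and $\|\zeta_\phi\|_P\le C\|\phi\|_P$.

We have $LZ=Z$. Let $\mathcal H$ be the orthogonal complement of $1$ and $Z$ in $L^2(P_Z)$. For $\phi\in\mathcal H$, the variable $\Delta=\Pi_P\phi+\E(\phi\mid\epsilon)$ is the projection of $\phi$ onto a subspace that contains $Z$, so it is orthogonal to $Z$. Hence $L\phi\in\mathcal H$, and \eqref{gap} with $t=0$ gives
\begin{equation}\label{spec}
\|L\phi\|_P^2=\E\Delta^2-\E\var(\Delta\mid Z)\le(1-\gamma)\|\phi\|_P^2 .
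\end{equation}

\begin{lemma}\label{lem3}
Let $\chi(X,\epsilon)$ be bounded, and Lipschitz in $\epsilon$ uniformly in $X$. Write $\E(\chi\mid Z)=\lambda_0+\lambda_1Z+\phi$ with $\phi\in\mathcal H$, and put $\bar\phi=\sum_{j\ge0}L^j\phi$. For $k\in\{K-1,K\}$,
\[
Q(\chi D_k)=QI_\chi+o_P(n^{-1/2}),\qquad I_\chi=-\lambda_0Z-\lambda_1(Z^2-1)/2+\zeta_{\bar\phi}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: regularity.} Given $Z=z$, $X$ has density proportional to $\exp\{-v(z-\theta_0^\T x)\}$ with respect to $P_X$. By (4.2), $v(z-\theta_0^\T x)-v(z'-\theta_0^\T x)$ oscillates by at most $C|z-z'|$ as $x$ varies. So the conditional law is Lipschitz in $z$ in total variation. Consequently $\E(\chi\mid Z=z)$ has Lipschitz constant at most $\operatorname{Lip}(\chi)+C\|\chi\|_\infty$.

Put $\chi_j=L^j\phi+\lambda_1Z$. Then $\chi_0$ is bounded and Lipschitz, $\chi_{j+1}=L\chi_j$, and $\|\Pi_P\chi_j\|_\infty\le C$. By induction, $\|\chi_j\|_\infty\le C(1+j)$ and $\operatorname{Lip}(\chi_j)\le C(1+j)^2$. Thus, for $j\le K$, the Lipschitz constant of $L^j\phi$ is at most a power of $\log n$. The same is true of the supremum norm of
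\begin{equation}\label{kappa}
\Pi_PL^j\phi+\E(L^j\phi\mid\epsilon)-L^{j+1}\phi=\Pi_P\chi_j+\E(\chi_j\mid\epsilon)-\chi_{j+1}.
\end{equation}

\emph{Step 2: conditioning on $Z$.} Let $\kappa$ be $\chi-\E(\chi\mid Z)$ or one of the functions \eqref{kappa}, so that $\E(\kappa\mid Z)=0$. We claim that, uniformly in $\kappa$ and $K/2\le k\le K$,
\begin{equation}\label{conc}
Q(\kappa D_k)=\tO(n^{-3/4}).
\end{equation}
Order the sample by $z_i$ and split it into blocks $\mathcal B$ of between $n^{1/2}$ and $3n^{1/2}$ consecutive points. With probability tending to one, each block has weight at least $n^{-1/2}/2$. Given the $z_i$ and the weights, the $\kappa_i$ are independent and centered. By Hoeffding's inequality and \eqref{event}, the sums of $\alpha_i\kappa_i$ over initial segments of blocks are uniformly $\tO(n^{-3/4})$. Summation by parts gives
\[
|Q(\kappa D_k)|\le\tO(n^{-3/4})\sum_{\mathcal B}\Big\{\min_{\mathcal B}|D_k|+2\operatorname{TV}_{\mathcal B}(D_k)\Big\},
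\]
where $\operatorname{TV}_{\mathcal B}$ is the total variation within the block. The minima sum to at most $2n^{1/2}\|D_k\|_Q=\tO(1)$. The variations sum to $\tO(1)$, because $D_k$ is a difference of two monotone sequences bounded by $CK$. This proves \eqref{conc}.

\emph{Step 3: one pass.} Let $\varphi=L^j\phi$, with centered antiderivative $\Psi$, and let $K/2\le k<K$. Averaging within the pieces of Algorithm~\ref{alg} changes the mean of $\Psi$ by at most $\operatorname{Lip}(\varphi)/2$ times the loss \eqref{loss}. By \eqref{norm} and Taylor's theorem,
\begin{equation}\label{side1}
\int\Psi\,d\mu_{w_k}=Q\Psi(w_{k+1})+\tO(n^{-1})=Q\Psi(Z)+Q(\varphi D_{k+1})+\tO(n^{-1}).
\end{equation}

We now expand the same integral in terms of $D_k$. The fit and residual of $w_k$ are $A+a$ and $\epsilon+b$, where $a=\Pi_Q(\epsilon+D_k)=a_0+u^\T x$ and $b=D_k-a$. Here $|a_0|+|u|+\|b\|_Q=\tO(n^{-1/2})$, and
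\begin{equation}\label{slope}
u=\Sigma^{-1}Q\{X(\epsilon+D_k)\}+\tO(n^{-1}).
\end{equation}
With primes denoting the second factor of $Q\otimes Q$,
\[
\int\Psi\,d\mu_{w_k}=(Q\otimes Q)\{\Psi(A+\epsilon')+\varphi(A+\epsilon')(a+b')\}+\tO(n^{-1}).
\]
The laws of $A$ and of $\epsilon$ under $Q$ are within $\tO(n^{-1/2})$ of their limits in $W_1$. The integral of $\Psi(A+\epsilon')$ against $(Q-P)\otimes(Q-P)$ is bounded by $\operatorname{Lip}(\varphi)$ times the product of these two distances. So the first term is
\[
Q\{\E(\Psi\mid X)+\E(\Psi\mid\epsilon)\}+\tO(n^{-1}).
\]
By the same $W_1$ bounds, the second term is $Q\{a\,\E(\varphi\mid X)+(D_k-a)\E(\varphi\mid\epsilon)\}+\tO(n^{-1})$. Since $(1,X)\E(\varphi\mid\epsilon)$ is centered, $Q\{a\,\E(\varphi\mid\epsilon)\}=\tO(n^{-1})$. By \eqref{slope},
\[
Q\{a\,\E(\varphi\mid X)\}=u^\T\E(X\varphi)+\tO(n^{-1})=Q\{(\epsilon+D_k)\Pi_P\varphi\}+\tO(n^{-1}).
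\]
Comparing with \eqref{side1} and applying \eqref{conc} to \eqref{kappa} yields
\begin{equation}\label{rec}
Q(\varphi D_{k+1})=Q\zeta_\varphi+Q\{(L\varphi)D_k\}+\tO(n^{-3/4}).
\end{equation}

\emph{Step 4: iteration.} For $k\in\{K-1,K\}$, apply \eqref{rec} $N=\lfloor K/3\rfloor$ times:
\[
Q(\phi D_k)=\sum_{j<N}Q\zeta_{L^j\phi}+Q\{(L^N\phi)D_{k-N}\}+\tO(n^{-3/4})=Q\zeta_{\bar\phi}+o_P(n^{-1/2}),
\]
by \eqref{spec} and \eqref{mom}. Since $w_k$ is centered, $QD_k=-QZ$. By \eqref{norm}, $2Q(ZD_k)=1-QZ^2+\tO(n^{-1})$. Finally, \eqref{conc} allows us to replace $\chi$ by $\E(\chi\mid Z)$.
\end{proof}

\emph{The coefficients.} For $\omega\in\R^p$, take $\chi=\omega^\T\Sigma^{-1}X$, for which $\lambda_0=0$ and $\lambda_1=\omega^\T\theta_0$. Equation \eqref{slope} also holds for $k=K$. By Lemma~\ref{lem3}, the slope $\theta_0+u$ of either $w_{K-1}$ or $w_K$ satisfies
\begin{equation}\label{IFtheta}
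\omega^\T u=Q(\epsilon\chi+I_\chi)+o_P(n^{-1/2}).
\end{equation}
If $X$ is elliptical and $\omega^\T\theta_0=0$, then $\E(\chi\mid Z)=0$, so $I_\chi=0$, as stated in Section~\ref{sec-theory}.

\emph{The transformation.} Fix $y\in\mathcal Y$, and put $s_0=g_0(y)$ and $\mu=\mu_{w_{K-1}}$. Let $\theta_0+u$ be the slope of $w_{K-1}$ and let $\beta=D_{K-1}-u^\T x$, so that $\|\beta\|_Q=\tO(n^{-1/2})$. Write $\mathbb G_n(\vartheta,s)$ for $\mathbb G_n$ at the half-space $\{\vartheta^\T x\le s\}$. Then
\[
F_\mu(s)=\sum_j\alpha_j\,(G+n^{-1/2}\mathbb G_n)(\theta_0+u,\ s-\epsilon_j-\beta_j).
\]
We expand this uniformly in $|s-s_0|\le n^{-1/3}$.

By (5.1), $A$ has a bounded Lipschitz density $p_A$. So the half-spaces indexed by $(\theta_0+u,t)$ and $(\theta_0,t')$ differ on a set of probability at most $C(|u|+|t-t'|)$. By the boundedness and equicontinuity of $\mathbb G_n$, and by \eqref{W2}, its contribution is
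\[
n^{-1/2}\int\mathbb G_n(\theta_0,s_0-t)\,P_\epsilon(dt)+o_P(n^{-1/2})=(Q-P)F_\epsilon(s_0-A)+o_P(n^{-1/2}).
\]
Let $p_Z$ be the density of $Z$. By Taylor's theorem, and since $Xp_A(s_0-\epsilon)$ is centered, the contribution of $G$ is
\[
QF_A(s_0-\epsilon)+p_Z(s_0)(s-s_0)-Q\{p_A(s_0-\epsilon)D_{K-1}\}+u^\T\E\nabla_\vartheta G(\theta_0,s_0-\epsilon)+o_P(n^{-1/2}).
\]
Lemma~\ref{lem3} and \eqref{IFtheta} now give
\[
F_\mu(s)=F_Z(s_0)+p_Z(s_0)(s-s_0)+QI+o_P(n^{-1/2}),
\]
where $I(X,\epsilon)$ is a fixed, centered, square-integrable function that is continuous in $\epsilon$. The value $g^*(y)$ lies between the quantiles of $\mu$ at levels $Q(Z\le s_0)-\max_i\alpha_i$ and $Q(Z\le s_0)$. Since $p_Z(s_0)>0$, inversion gives
\begin{equation}\label{IFg}
g^*(y)-g_0(y)=Q\{1(Z\le s_0)-F_Z(s_0)-I\}/p_Z(s_0)+o_P(n^{-1/2}).
\end{equation}

\emph{The limit laws.} The expansions \eqref{IFtheta} and \eqref{IFg} hold for both choices of weights, with the same vector $\mathcal I$ of influence functions. Let $\Omega=\operatorname{cov}(\mathcal I)$. Equal weights give the limit of $\hat\Gamma$. Subtraction gives
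\[
\Gamma^*-\hat\Gamma=\sum_i(\alpha_i-1/n)\mathcal I_i+o_P(n^{-1/2}).
\]
For square-integrable $\mathcal I$, $n^{1/2}$ times this sum converges conditionally to $N(0,\Omega)$ (Lo, 1987; Pr{\ae}stgaard and Wellner, 1993). By Markov's inequality, the remainder is also conditionally negligible in probability.

It remains to show that $\Omega$ is nonsingular. Suppose that a linear combination of the influence functions vanishes almost surely. For fixed $X$, the indicator in \eqref{IFg} jumps at $\epsilon=g_0(t_l)-A$, while all other terms are continuous in $\epsilon$. Since $\epsilon$ has a positive density, the coefficient of each $g(t_l)$ is zero. So $\epsilon\chi+I_\chi=0$ for some $\chi=\omega^\T\Sigma^{-1}X$. Differentiating in $\epsilon$ gives
\[
\chi-\lambda_1Z+\Pi_P\bar\phi+\E(\bar\phi\mid\epsilon)-\bar\phi=0\quad\text{almost surely}.
\]
Conditioning on $\epsilon$ gives $\lambda_1=0$. Applying $\Pi_P$ then gives $\chi=0$, so $\omega=0$. The coverage statement follows from the two normal limits.\qed

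\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Balabdaoui, F., Groeneboom, P., and Hendrickx, K. (2019). Score estimation in the monotone single-index model. \emph{Scand. J. Statist.}, 46.

Bobkov, S. G. and Houdr\'e, C. (1997). Isoperimetric constants for product probability measures. \emph{Ann. Probab.}, 25.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. \emph{J. Amer. Statist. Assoc.}, 80.

Buja, A. (1990). Remarks on functional canonical variates, alternating least squares methods and ACE. \emph{Ann. Statist.}, 18.

Carlier, G. (2023). Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport. \emph{SIAM J. Optim.}, 33.

Chen, S. (2002). Rank estimation of transformation models. \emph{Econometrica}, 70.

Cuzick, J. (1988). Rank regression. \emph{Ann. Statist.}, 16.

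Friedman, J. H. (2020). Predicting regression probability distributions with imperfect data through optimal transformations. arXiv:2001.10102.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. \emph{J. Econometrics}, 35.

Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica}, 64.

Johnson, O. and Samworth, R. (2005). Central limit theorem and convergence to stable laws in Mallows distance. \emph{Bernoulli}, 11.

Kakade, S., Kalai, A. T., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. arXiv:1104.2018.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. \emph{Conference on Learning Theory}.

Khan, S., Lan, X., Tamer, E., and Yao, Q. (2021). Estimating high dimensional monotone index models by iterative convex optimization. arXiv:2110.04388.

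Kowal, D. R. and Wu, B. (2023). Monte Carlo inference for semiparametric Bayesian regression. arXiv:2306.05498.

Lo, A. Y. (1987). A large sample study of the Bayesian bootstrap. \emph{Ann. Statist.}, 15.

Mallows, C. L. (1972). A note on asymptotic joint normality. \emph{Ann. Math. Statist.}, 43.

Opial, Z. (1967). Weak convergence of the sequence of successive approximations for nonexpansive mappings. \emph{Bull. Amer. Math. Soc.}, 73.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24.

Pr{\ae}stgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Ann. Probab.}, 21.

Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.}, 9.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica}, 61.

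Tanaka, H. (1973). An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. \emph{Z. Wahrsch. Verw. Gebiete}, 27.

Tibshirani, R. (1988). Estimating transformations for regression via additivity and variance stabilization. \emph{J. Amer. Statist. Assoc.}, 83.

Yu, T., Li, P., Chen, B., Yuan, A., and Qin, J. (2021). Maximum pairwise-rank-likelihood-based inference for the semiparametric transformation model. arXiv:2103.13435.
\par}
\end{document}
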